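# Fixed-Budget Pareto Set Identification: a Short Proof via Signed Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Gap Elimination (EGE) identifies the Pareto set of a multi-objective bandit from a fixed number of samples. Kone, Kaufmann and Richert (2024) proved that its error probability is exponentially small in the budget. We give a short, self-contained proof of their theorem. The formula that EGE applies to the seemingly optimal arms, when evaluated on *every* arm, turns out to be a signed gap: its sign is the classification of the arm and its absolute value is the empirical gap. A single Lipschitz estimate then replaces the case analysis of the original proof. The argument covers every elimination schedule and lowers the constant in the exponent from 144 to 64. The resulting bound implies the original one, prefactor included, for every budget.

## 1 INTRODUCTION

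In pure exploration, a learner samples $K$ unknown distributions, or arms, in order to answer a question about their means. When the means are vectors, there is usually no best arm, and a natural target is the set of arms that no other arm beats in every coordinate. Finding it is the Pareto Set Identification (PSI) problem of Auer et al. (2016).

For a fixed sampling budget, Kone et al. (2024) introduced Empirical Gap Elimination, which extends Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013). Their main theorem bounds the error probability of EGE for an arbitrary schedule. Its proof goes through ten lemmas, largely because gaps have one formula for optimal arms and another for sub-optimal arms. The true and empirical status of an arm may differ, so one keeps having to compare quantities given by different formulas.

We show that one formula is enough (Lemma 1). It defines a Lipschitz score, and EGE removes the arms whose scores are farthest from zero and classifies them by sign. We deduce an error bound for every schedule that contains the theorem of Kone et al. (Theorem 1), and we specialize it to the two usual schedules (Corollary 1). Appendix A gives the complete proofs, whose only outside ingredient is Chernoff's inequality.

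**Related work.** The closest work is Kone et al. (2024). We keep three of its ideas: concentration of pairwise differences, the invariant that an active sub-optimal arm retains its strongest dominator, and the use of tie-breaking to preserve this invariant. The inequality $\Delta_i\le \mathrm M(i,j)$ for an optimal arm $i$, which we reprove within Lemma 2, is Lemma 9 of Kone et al. (2023). Our pigeonhole step is standard for elimination algorithms (Audibert et al., 2010; Bubeck et al., 2013). Reasoning through the distance to a decision boundary is familiar from thresholding bandits and feasible arm identification (Locatelli et al., 2016; Katz-Samuels and Scott, 2018).

EGE has since been adapted to linear models (Kone et al., 2025), prompt selection (Li et al., 2026), sampling costs (Xue et al., 2026) and pairwise comparisons at fixed confidence (Shan et al., 2026). The main texts of these papers, to which our comparison is limited, all retain the two-case definition of the gap. Shan et al. maintain the same invariant with a removal threshold of four times the per-arm confidence radius. This matches the ratio between threshold and accuracy in our Lemma 3, so we do not claim that ratio as new. Our contribution is the signed-gap reformulation and the proof it allows.

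## 2 SETTING

There are $K\ge2$ arms. Arm $i$ is a distribution $\nu_i$ on $\mathbb R^D$ with mean $\boldsymbol\theta_i$. Its marginals are $\sigma$-subgaussian: for $\mathbf X\sim\nu_i$, $d\in[D]$ and $u\in\mathbb R$, we have $\mathbb E\, e^{u(X^d-\theta_i^d)}\le e^{u^2\sigma^2/2}$. We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and set $\min\emptyset=+\infty$. Let
$$
\mathrm M(i,j)=\max_{d}\,(\theta_i^d-\theta_j^d),\qquad \mathrm m(i,j)=-\mathrm M(i,j)=\min_d\,(\theta_j^d-\theta_i^d).
$$
Arm $j$ *dominates* arm $i$ if $\mathrm m(i,j)>0$. The undominated arms are called *optimal* and form the Pareto set $\mathcal S^\star$, which is nonempty. An algorithm that outputs $\widehat S_T$ after at most $T$ samples has error probability $e_T(\nu)=\mathbb P(\widehat S_T\ne\mathcal S^\star)$.

We use the gaps of Auer et al. (2016), in the form given by Kone et al. (2024). A sub-optimal arm $j$ has gap $\Delta_j=\max_{k\in\mathcal S^\star}\mathrm m(j,k)$. An optimal arm $i$ has gap
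$$
\Delta_i=\min_{j\in\mathcal S^\star\setminus\{i\}}\big[\mathrm M(i,j)\wedge \mathrm M(j,i)\big]\ \wedge\ \min_{j\notin\mathcal S^\star}\big[\mathrm M(j,i)^++\Delta_j\big].\tag{1}
$$

For each sub-optimal $j$, fix a maximizer $j^\star$ of $\mathrm m(j,\cdot)$ over $[K]$. This arm is optimal, because an arm dominating it would give a larger value. Hence
$$
\Delta_j=\mathrm m(j,j^\star)>0.\tag{2}
$$
All gaps are therefore nonnegative. We order them as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$.

## 3 ALGORITHM

### 3.1 Empirical Gap Elimination

EGE runs for $R$ rounds. It takes a schedule $K=\lambda_1>\dots>\lambda_{R+1}$ with $\lambda_{R+1}\in\{0,1\}$, and sample sizes $t_1\ge1$ and $t_2,\dots,t_R\ge0$ with $\sum_r\lambda_rt_r\le T$. The first active set is $A_1=[K]$.

In round $r$, each arm of $A_r$ receives $t_r$ new samples, bringing its total to $n_r=t_1+\dots+t_r$. Let $\widehat{\mathrm M}$ and $\widehat{\mathrm m}$ be the quantities $\mathrm M$ and $\mathrm m$ computed from the empirical means $\widehat{\boldsymbol\theta}_i(r)$. Let $S_r$ be the set of active arms that no active arm empirically dominates. Leaving the round implicit, define for $i\in A_r$
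$$
\widehat g_i=\max_{j\in A_r}\widehat{\mathrm m}(i,j),\qquad
\widehat s_i=\min_{j\in A_r\setminus\{i\}}\Big[\widehat{\mathrm M}(i,j)\wedge\big(\widehat{\mathrm M}(j,i)^++\widehat g_j\big)\Big].\tag{3}
$$
The *empirical gap* $\widehat\Delta_i$ is $\widehat s_i$ if $i\in S_r$ and $\widehat g_i$ otherwise.

The set $A_{r+1}$ consists of the $\lambda_{r+1}$ active arms with the smallest empirical gaps. Among tied arms, those of $S_r$ are kept first. A removed arm is *accepted* if it lies in $S_r$ and *rejected* otherwise. The output $\widehat S_T$ consists of the accepted arms together with $A_{R+1}$.

**Remark 1.** In the notation of Kone et al. (2024), $\widehat g_i=(\widehat\Delta^\star_{i,r})^+$, since our maximum includes $j=i$, and $\widehat s_i=\widehat\delta^\star_{i,r}$. Their Section 3.1 misprints the index of the last term of (3) as $i$. We use $j$, as do their Lemma 1 and their proofs.

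### 3.2 A Signed Gap

The algorithm evaluates $\widehat s_i$ only on $S_r$. We evaluate it on all of $A_r$. We also write $g_i$ and $s_i$ for the expressions (3) computed from the true means, over the same set $A_r$.

**Lemma 1.** *Let $i\in A_r$. If $i\notin S_r$, then $\widehat s_i=-\widehat g_i<0$. Otherwise $\widehat s_i\ge0=\widehat g_i$. Consequently,*
$$
\widehat\Delta_i=|\widehat s_i|\qquad\text{and}\qquad S_r=\{i\in A_r:\widehat s_i\ge0\}.
$$
*Likewise, $s_i=-g_i<0$ if some arm of $A_r$ dominates $i$, and $s_i\ge0=g_i$ otherwise.*

## 4 THEORETICAL GUARANTEES

The schedule and the gaps enter the exponent through
$$
\gamma_r=\Delta_{(\lambda_{r+1}+1)},\qquad \widetilde T=\min_{r\in[R]}n_r\gamma_r^2 .
$$

**Theorem 1.** *For every bandit with $\sigma$-subgaussian marginals and all parameters as in Section 3.1, EGE satisfies*
$$
e_T(\nu)\le K(K-1)RD\,\exp\Big(-\frac{\widetilde T}{64\sigma^2}\Big).\tag{4}
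$$
*As a consequence,*
$$
e_T(\nu)\le 2(K-1)|\mathcal S^\star|RD\,\exp\Big(-\frac{\widetilde T}{144\sigma^2}\Big).\tag{5}
$$

Inequality (5) is Theorem 1 of Kone et al. (2024). That paper focuses on two instances of the algorithm.

- EGE-SR uses $R=K-1$, $\lambda_r=K+1-r$ and $n_r=\lceil (T-K)/(\lambda_r\overline{\log}K)\rceil$, where $\overline{\log}K=\frac12+\sum_{k=2}^K\frac1k$.
- EGE-SH uses $R=\lceil\log_2K\rceil$, $\lambda_{r+1}=\lceil\lambda_r/2\rceil$ and $t_r=\lfloor T/(\lambda_rR)\rfloor$.

**Corollary 1.** *Suppose all gaps are positive and let $H_2=\max_k k\Delta_{(k)}^{-2}$. For $T>K$,*
$$
e_T^{\mathrm{SR}}(\nu)\le K(K-1)^2D\exp\Big(-\frac{T-K}{64\sigma^2H_2\overline{\log}K}\Big).
$$
*For $T\ge K\lceil\log_2K\rceil$,*
$$
e_T^{\mathrm{SH}}(\nu)\le K(K-1)\lceil\log_2K\rceil D\exp\Big(-\frac{T}{256\sigma^2H_2\lceil\log_2K\rceil}\Big).
$$

### 4.1 Outline of the Proof of Theorem 1

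Call a set of arms *closed* if it contains $j^\star$ whenever it contains a sub-optimal arm $j$. This is the invariant of Kone et al. (2024). On a closed set, the true score of each arm has the correct sign and is at least as large in absolute value as its gap.

**Lemma 2.** *Suppose $A_r$ is closed and let $i\in A_r$. If $i$ is sub-optimal, then $s_i=-g_i=-\Delta_i<0$. If $i$ is optimal, then $s_i\ge\Delta_i\ge0$.*

An accurate round makes no mistake and preserves closedness.

**Lemma 3.** *Suppose $A_r$ is closed and $|\widehat{\mathrm M}(i,j)-\mathrm M(i,j)|<\gamma_r/4$ for all $i,j\in A_r$. Then an arm removed in round $r$ is accepted if and only if it is optimal, and $A_{r+1}$ is closed.*

A union bound then gives (4), and taking a square root gives (5). Table 1 shows what replaces each part of the original argument.

| Step | Kone et al. (2024) | This proof |
|---|---|---|
| True gaps | An exact rewriting, based on an imported lemma | A lower bound (Lemma 2) |
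| Empirical gaps | Four deviation lemmas, with cases for true and empirical status | One Lipschitz estimate, (6) |
| Classification | Two arguments by contradiction | A comparison of signs, (7) |
| Invariant | A separate induction with two cases and an auxiliary lemma | One inequality, (8) |

*Table 1: The deterministic steps of the two proofs.*

## 5 CONCLUSION

The two formulas for the empirical gap are the absolute value of a single Lipschitz function, whose sign determines Pareto optimality. This reduces the analysis of a round of EGE to three inequalities and gives a better exponent. Lemmas 1–3 are deterministic, so they remain valid when the empirical means are replaced by other estimators. We do not claim that the constant 64 is optimal.

## A ANALYSIS OF EGE THROUGH SIGNED GAPS

### A.1 Proof of Lemma 1

Since $\widehat{\mathrm m}(j,j)=0$, every $\widehat g_j$ is nonnegative, and so is every term $\widehat{\mathrm M}(j,i)^++\widehat g_j$ in (3). If $i\in S_r$, the terms $\widehat{\mathrm M}(i,j)$ are nonnegative too, so $\widehat s_i\ge0=\widehat g_i$. If $i\notin S_r$, the smallest $\widehat{\mathrm M}(i,j)$ is $-\widehat g_i<0$, and it attains the minimum defining $\widehat s_i$. The same reasoning applies to the true means. ∎

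### A.2 Proof of Lemma 2

If $i$ is sub-optimal, then $i^\star\in A_r$, so $g_i=\Delta_i$ by (2). Lemma 1 gives $s_i=-g_i$.

Now let $i$ be optimal and $j\in A_r\setminus\{i\}$. We know that $g_j=0$ for optimal $j$ and $g_j=\Delta_j$ for sub-optimal $j$. So (1) shows directly that every term defining $s_i$ is at least $\Delta_i$, except possibly $\mathrm M(i,j)$ for sub-optimal $j$. For such $j$, (2) gives $\theta_j^d\le\theta_{j^\star}^d-\Delta_j$ for all $d$, whence
$$
\mathrm M(i,j)\ge \mathrm M(i,j^\star)+\Delta_j .
$$
If $j^\star\ne i$, the right side is at least $\mathrm M(i,j^\star)$. If $j^\star=i$, it equals $\Delta_j=\mathrm M(j,i)^++\Delta_j$. Either way it is at least $\Delta_i$ by (1). ∎

### A.3 Proof of Lemma 3

A closed singleton consists of an optimal arm, which EGE accepts. So assume $|A_r|\ge2$, and write $\gamma=\gamma_r$. Maxima, minima and positive parts are 1-Lipschitz for the sup norm. Therefore (3) gives, for every $i\in A_r$,
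$$
|\widehat g_i-g_i|<\gamma/4\qquad\text{and}\qquad|\widehat s_i-s_i|<\gamma/2.\tag{6}
$$

**Classification.** Let $i$ be a removed arm. The set $A_{r+1}\cup\{i\}$ has $\lambda_{r+1}+1$ elements, so it contains an arm $a$ with $\Delta_a\ge\gamma$. The elimination rule gives $\widehat\Delta_i\ge\widehat\Delta_a$. By Lemma 1, (6) and Lemma 2,
$$
|\widehat s_i|\ \ge\ |\widehat s_a|\ >\ |s_a|-\gamma/2\ \ge\ \gamma/2.\tag{7}
$$
By (6) and (7), $s_i$ and $\widehat s_i$ are nonzero and have the same sign. By Lemmas 1 and 2, this means that $i\in S_r$ if and only if $i\in\mathcal S^\star$.

**Closedness.** Let $j\in A_r$ be sub-optimal and suppose that $i=j^\star$ is removed. We show that $j$ is removed too. As $i$ is optimal, the previous step gives $i\in S_r$ and $\widehat s_i>\gamma/2$. By (3),
$$
\gamma/2\ <\ \widehat s_i\ \le\ \widehat{\mathrm M}(j,i)^++\widehat g_j\ =\ \max\big\{\widehat g_j,\ \widehat{\mathrm M}(j,i)+\widehat g_j\big\}.\tag{8}
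$$
The second entry of the maximum is less than $\gamma/2$, because it differs by less than $\gamma/4+\gamma/4$ from $\mathrm M(j,i)+g_j=-\Delta_j+\Delta_j=0$. Hence $\widehat g_j\ge\widehat s_i>0$. This says that $j\notin S_r$ and $\widehat\Delta_j\ge\widehat\Delta_i$. Since $i\in S_r$ and ties keep arms of $S_r$ first, EGE cannot keep $j$ while removing $i$. ∎

### A.4 Proof of Theorem 1

Both bounds are trivial if $\widetilde T=0$, so assume that every $\gamma_r$ is positive. Draw in advance an i.i.d. sequence from each arm, independently across arms. Let $\widehat{\boldsymbol\theta}_i(r)$ be the mean of the first $n_r$ terms for arm $i$, whether or not $i$ is active in round $r$. For $r\in[R]$, $d\in[D]$ and each ordered pair $i\ne j$, set
$$
Z^{r,d}_{i,j}=\big(\widehat\theta_i^d(r)-\widehat\theta_j^d(r)\big)-\big(\theta_i^d-\theta_j^d\big).
$$
Let $\mathcal E$ be the event that $Z^{r,d}_{i,j}<\gamma_r/4$ for all $K(K-1)RD$ choices of indices.

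Since $Z^{r,d}_{j,i}=-Z^{r,d}_{i,j}$, on $\mathcal E$ we have $|Z^{r,d}_{i,j}|<\gamma_r/4$. Hence $|\widehat{\mathrm M}(i,j)-\mathrm M(i,j)|<\gamma_r/4$ in every round $r$. The set $A_1=[K]$ is closed, so Lemma 3 applies to each round in turn. Every removed arm is thus correctly classified, and $A_{R+1}$ is closed. Having at most one element, $A_{R+1}$ contains no sub-optimal arm. Therefore $\widehat S_T=\mathcal S^\star$ on $\mathcal E$.

By independence, $\mathbb E\exp(uZ^{r,d}_{i,j})\le\exp(u^2\sigma^2/n_r)$ for all $u$. Chernoff's inequality gives
$$
\mathbb P\big(Z^{r,d}_{i,j}\ge\gamma_r/4\big)\le\exp\Big(-\frac{n_r(\gamma_r/4)^2}{4\sigma^2}\Big)\le\exp\Big(-\frac{\widetilde T}{64\sigma^2}\Big),
$$
and a union bound proves (4).

Finally, a probability is at most its square root, so (4) yields
$$
e_T(\nu)\le\sqrt{K(K-1)RD}\,\exp\Big(-\frac{\widetilde T}{128\sigma^2}\Big).
$$
Since $\sqrt{K(K-1)RD}\le KRD\le2(K-1)|\mathcal S^\star|RD$, this proves (5). ∎

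### A.5 Proof of Corollary 1

The definition of $H_2$ gives $\gamma_r^2\ge(\lambda_{r+1}+1)/H_2$.

For EGE-SR, $\lambda_{r+1}+1=\lambda_r$, so $\widetilde T\ge(T-K)/(H_2\overline{\log}K)$.

For EGE-SH, we use $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $\lambda_r\le2\lambda_{r+1}$. These give $n_r\ge t_r\ge T/(4\lambda_{r+1}R)$, so $\widetilde T\ge T/(4H_2R)$.

Substituting into (4) proves both bounds. ∎
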